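\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\xh}{\widehat{x}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\be}{\mathbf{e}}

\begin{document}
\title{\Large\bf LOWER BOUNDS AND NEARLY OPTIMAL NEWTON-TYPE METHODS FOR ILL-POSED ACCRETIVE EQUATIONS UNDER A SOURCE CONDITION}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many evaluations of an accretive operator and of its globally $K$-Lipschitz derivative are needed to approximate a zero whose source element has norm at most $\nu$. Put $M=K\nu$, and let the space be $\ell^p$, $2\le p<\infty$, or $c_0$ (then $p=\infty$). For $M\le1$, the $n$-th root of the least normalized worst-case error after $n$ evaluations is of exact order $M+M^{1/2}n^{-1/(2p)}$. For $M\ge1$, the number of evaluations per correct digit at high accuracy is of order $M^{2p/(2p+1)}$, up to a double logarithm of $M$ which is absent when $p=2$. The lower bounds hold for the rounds of randomized methods with any finite number of processors. The upper bounds hold in all $p$-uniformly convex spaces and do not count linear algebra.
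\end{abstract}

\section{INTRODUCTION, PRELIMINARIES, AND NOTATIONS}

Many inverse problems take the form of a consistent but ill-posed system
\begin{equation}\label{sys}
A_i(x)=0,\qquad i=1,\ldots,N,
\end{equation}
with accretive operators $A_i$ on a real Banach space $X$. Smooth problems of this kind are commonly treated by regularized Newton-type methods, see \cite{BNS,AC} for Hilbert spaces. In Banach spaces, Anh, Buong and Hieu \cite[Section 3]{ABH} analysed the parallel method
\begin{equation}\label{abh}
A_i(x_n)+\frac{\alpha_n}{N}(x_n-x_i^0)+\Big(A_i'(x_n)+\frac{\alpha_n}{N}I\Big)(x_n^i-x_n)=0,\qquad x_{n+1}=\frac1N\sum_{i=1}^Nx_n^i .
\end{equation}
They assume that the $A_i'$ are $K$-Lipschitz near a solution $\xh$, that $x_i^0-\xh=A_i'(\xh)v_i$, and that $1\le\alpha_n/\alpha_{n+1}\le\rho$. For small $v_i$ and a good starting point they prove $\|x_n-\xh\|=O(\alpha_n)$. If $\|v_i\|=\nu$ and $M=K\nu$, the main smallness condition in their proof reads
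\[
2\rho\,(M+\sqrt M)<1 .
\]
The guaranteed convergence is therefore only linear, with a factor of about $2\sqrt M$ for small $M$, and nothing is guaranteed for $M\ge0.14$.

In this paper we ask how far this can be improved by any method. We show that superlinear worst-case convergence is impossible in $\ell^p$ and $c_0$. The factor $\sqrt M$ is optimal in $c_0$, but uniform convexity of power type lowers it to $M$. The smallness condition can be removed, at the price of a power of $M$ which we determine. We first fix the setting.

\begin{definition}
An operator $A:X\to X$ is accretive if $\|x-y\|\le\|x-y+t(A(x)-A(y))\|$ for all $x,y\in X$ and $t>0$. It is $\gamma$-accretive, $\gamma>0$, if $A-\gamma I$ is accretive.
\end{definition}

By Kato's lemma \cite{Kato}, accretiveness means that $\langle A(x)-A(y),j\rangle\ge0$ for some $j$ in the duality set $J(x-y)$. A $\gamma$-accretive operator satisfies $\|A(x)-A(y)\|\ge\gamma\|x-y\|$.

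\begin{definition}
Let $2\le p<\infty$ and $S\ge1$. The space $X$ is $p$-uniformly convex with constant $S$, briefly $(p,S)$-convex, if
\[
\Big\|\frac{x+y}2\Big\|^p+\Big\|\frac{x-y}{2S}\Big\|^p\le\frac{\|x\|^p+\|y\|^p}2\qquad\forall x,y\in X .
\]
By convention, every Banach space is $(\infty,1)$-convex.
\end{definition}

The spaces $L^p$ and $\ell^p$ are $(p,1)$-convex for $p\ge2$ and $(2,(p-1)^{-1/2})$-convex for $1<p\le2$, see \cite{BCL}. We write $X_p=\ell^p$ for $p<\infty$ and $X_\infty=c_0$.

Place the initial guesses $x_i^0$ at the origin, and suppose that $\|\xh\|\le R$ and $\|v_i\|\le\nu$. Passing from $A$ to $\nu R^{-2}A(R\,\cdot)$ divides all distances by $R$ and replaces $(K,\nu,R)$ by $(K\nu,1,1)$. So $M=K\nu$ is the only parameter.

\begin{definition}
The class $\cA(X,M)$ consists of all Fr\'echet differentiable accretive operators $A:X\to X$ such that
\begin{itemize}
\item[{\rm C1.}] $\|A'(x)-A'(y)\|\le M\|x-y\|$ for all $x,y\in X$;
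\item[{\rm C2.}] there are $\xh,v\in X$ with $A(\xh)=0$, $-\xh=A'(\xh)v$, $\|\xh\|\le1$ and $\|v\|\le1$.
\end{itemize}
\end{definition}

The point $\xh$ is determined by $A$, see Lemma \ref{bias}. Hence it suffices to study one equation. For system \eqref{sys} with a componentwise source condition, an upper bound can be applied to $A_1$ alone, and a lower bound to $A_1=\dots=A_N$.

\begin{definition}
An evaluation at $x$ returns $A(x)$ and $A'(x)$. We denote by $E_n(X,M)$ the infimum, over deterministic methods making at most $n$ evaluations, of the worst-case distance from the output to $\xh$ on $\cA(X,M)$.

A parallel method with $n$ rounds chooses in each round an arbitrary finite set of points, using a random seed and the earlier answers, and learns the germ of $A$ at each of them. It then outputs a point. For each fixed $A$, the points are assumed to depend measurably on the seed.

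All methods may depend on $X$, $M$ and $n$, and all other computations are free.
\end{definition}

One step of \eqref{abh} is one round, and lower bounds for parallel methods are also lower bounds for $E_n$. Put
\[
\Phi_p(M,n)=M+M^{1/2}n^{-1/(2p)},\qquad \theta_p=\frac{2p}{2p+1},\qquad \theta_\infty=1,\qquad \Lambda(t)=\ln\ln(16+t).
\]
Throughout, $c$ and $C$ denote positive absolute constants, whose values may change. For $2\le p\le\infty$, Theorems \ref{small} and \ref{lower} give
\begin{equation}\label{main}
c\,\Phi_p(M,n)\le E_n(X_p,M)^{1/n}\le C\,\Phi_p(M,n)\qquad(0<M\le1,\ n\ge1).
\end{equation}
Together with Theorem \ref{large}, they determine the optimal convergence factor $q_*=\limsup_nE_n^{1/n}$ as follows, up to absolute constants.
\begin{center}
\begin{tabular}{l|c|c}
space & $q_*$ for $M\le1$ & $1/\ln(1/q_*)$ for $M\ge1$\\ \hline
$\ell^2$ & $M$ & $M^{4/5}$\\
$\ell^p$, $2<p<\infty$ & $M$ & between $M^{\theta_p}$ and $M^{\theta_p}\Lambda(M)$\\
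$c_0$ & $M^{1/2}$ & between $M$ and $M\Lambda(M)$
\end{tabular}
\end{center}

The closest earlier results concern Euclidean spaces and involve no source condition. Jang and Ryu \cite{JR} proved that derivatives do not accelerate the Picard iteration in the worst case. In their examples the initial distance grows geometrically with $n$, so $M$ is not bounded. For monotone operators with Lipschitz Jacobian, the optimal residual after $n$ evaluations was recently shown to be $n^{-5/2}$, up to logarithms \cite{Chen,JY,ZW,ZC}. A bound without logarithms is reported in \cite{LT}. Lemma \ref{resid} extends the upper bound to $n^{-2-1/p}$ in $(p,S)$-convex spaces, up to a power of $\Lambda(n)$.

Our lower bounds use the resisting oracle of \cite{NY} and chains with flat links, as in \cite{JR,ZW}. The new difficulty is that a single source element of bounded norm must account for all scales of the chain. We resolve it by coupling every link to one additional coordinate.

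The upper bounds rest on two simple lemmas. The first is standard, cf.\ \cite{WLL}.

\begin{lemma}\label{res}
Let $A$ be accretive and Fr\'echet differentiable, $L=A'(x)$ and $\alpha>0$. Then $L$ is accretive and $U=\alpha(L+\alpha I)^{-1}$ exists. Moreover $\|U\|\le1$, $\|I-U\|\le2$ and $UL=\alpha(I-U)$.
\end{lemma}
\begin{proof}
Difference quotients show that $L$ is accretive, so $\|(L+\alpha I)h\|\ge\alpha\|h\|$ for all $\alpha>0$. Since $L+\alpha I$ is invertible for large $\alpha$, the method of continuity makes it invertible for all $\alpha>0$. The rest follows at once.
\end{proof}

The second is a quantitative form of the Bruck--Reich argument \cite{BR} for the strong nonexpansiveness of resolvents.

\begin{lemma}\label{uc}
Let $X$ be $(p,S)$-convex, and let $\|u_{k+1}\|\le\|(u_k+u_{k+1})/2\|$ for $0\le k<n$. Then
\[
\Big(\frac1n\sum_{k<n}\|u_k-u_{k+1}\|^2\Big)^{1/2}\le2Sn^{-1/p}\|u_0\| .
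\]
\end{lemma}
\begin{proof}
The hypothesis implies $\|u_{k+1}\|\le\|u_k\|$, which settles the case $p=\infty$. For $p<\infty$ it gives $\|u_k-u_{k+1}\|^p\le(2S)^p(\|u_k\|^p-\|u_{k+1}\|^p)$. Sum over $k$ and compare the power means of orders $2$ and $p$.
\end{proof}

Sections 2 and 3 contain the methods for $M\le1$ and $M\ge1$, respectively. Section 4, which is independent of them, contains the lower bounds.

\section{EQUATIONS WITH SMALL SOURCE ELEMENTS}

In this section $X$ is $(p,S)$-convex and $A\in\cA(X,M)$. We put
\[
L=A'(\xh),\qquad U_\alpha=\alpha(L+\alpha I)^{-1},\qquad \phi(\alpha)=\|U_\alpha(I-U_\alpha)v\| .
\]
The number $\phi(\alpha)$ measures the part of $v$ at the scale $\alpha$. The next lemma, a discrete relative of the square function estimates for accretive operators in Hilbert space, shows that it is small at most scales when $p<\infty$.

\begin{lemma}\label{square}
If $0<\alpha_{k+1}\le\alpha_k/2$ for all $k$, then $\frac1n\sum_{k<n}\phi(\alpha_k)\le20Sn^{-1/p}$.
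\end{lemma}
\begin{proof}
Write $U_k=U_{\alpha_k}$, $u_0=v$, $u_{k+1}=U_ku_k$ and $d_k=u_k-u_{k+1}=Lu_{k+1}/\alpha_k$. Since $L$ is accretive, $\|u_{k+1}\|\le\|u_{k+1}+d_k/2\|$. So Lemma \ref{uc} gives $\sum_{k<n}\|d_k\|\le2Sn^{1-1/p}$.

Fix $j$. We have $v=u_j+\sum_{k<j}d_k$ and $U_j(I-U_j)u_j=U_jd_j$. For $k<j$,
\[
U_jd_k=\frac{\alpha_j}{\alpha_k}(I-U_j)u_{k+1}=\frac{\alpha_j}{\alpha_k}\Big(d_j+(I-U_j)\sum_{k<i<j}d_i\Big).
\]
By Lemma \ref{res},
\[
\phi(\alpha_j)\le\|d_j\|+4\sum_{k<j}2^{k-j}\sum_{k<i\le j}\|d_i\|\le5\sum_{i\le j}2^{i-j}\|d_i\| .
\]
Summation over $j<n$ gives $\sum_{j<n}\phi(\alpha_j)\le10\sum_{i<n}\|d_i\|$.
\end{proof}

After one evaluation at $x$, with $B=A'(x)$, we can compute for every $\alpha>0$ the solutions $y_\alpha$ and $z_\alpha$ of
\[
A(x)+B(y_\alpha-x)+\alpha y_\alpha=0,\qquad A(x)+B(z_\alpha-x)+\alpha(z_\alpha-y_\alpha)=0 .
\]
Here $y_\alpha$ is the step \eqref{abh} for $N=1$, and $z_\alpha$ is its iterated Lavrentiev version.

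\begin{lemma}\label{step}
With $e=\|x-\xh\|$,
\[
\|y_\alpha-\xh\|\le2\alpha+Me+\frac{Me^2}{2\alpha},\qquad
\|z_\alpha-\xh\|\le\alpha\phi(\alpha)+4Me+\frac{Me^2}{\alpha}.
\]
\end{lemma}
\begin{proof}
Let $U=U_\alpha$, $V=\alpha(B+\alpha I)^{-1}$ and $\xi=A(x)+B(\xh-x)$. By C1, $\|\xi\|\le Me^2/2$ and $\|L-B\|\le Me$. By C2,
\[
y_\alpha-\xh=VLv-\alpha^{-1}V\xi,\qquad z_\alpha-\xh=V^2Lv-\alpha^{-1}(V+V^2)\xi .
\]
The first estimate follows from $\|VLv\|\le\|VBv\|+Me\le2\alpha+Me$.

For the second, use $V-U=\alpha^{-1}V(L-B)U$ and $UL=\alpha(I-U)$. They show that $(V-U)Lv$ and $(V-U)ULv$ both have norm at most $2Me$. Since $V^2-U^2=V(V-U)+(V-U)U$, we get $\|V^2Lv\|\le\|U^2Lv\|+4Me=\alpha\phi(\alpha)+4Me$.
\end{proof}

To choose $\alpha$ we need to know $e$. It can be read off from the same evaluation.

\begin{lemma}\label{est}
Let $\kappa=\sqrt M\le1/40$ and $r=\sup\{s>0:\|y_{\kappa s}-x\|\ge s\}$, where $\sup\emptyset=0$. Then $e/2\le r\le2e$. If $r>0$, then $\|y_{\kappa r}-\xh\|\le5\kappa r$.
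\end{lemma}
\begin{proof}
By Lemma \ref{step},
\begin{equation}\label{ys}
\|y_{\kappa s}-\xh\|\le2\kappa s+\kappa^2e+\frac{\kappa e^2}{2s}.
\end{equation}
If $s=e/2>0$, the right-hand side is at most $e/2$, so $\|y_{\kappa s}-x\|\ge s$. If $s>2e$, it is less than $s/2$, so $\|y_{\kappa s}-x\|<s$. The last claim is \eqref{ys} with $s=r$ and $e\le2r$.
\end{proof}

The method with $n$ evaluations is as follows. Put $t=\min\{1,\kappa n^{1/(2p)}\}$ and $x_0=0$. Evaluate at $x_k$ and compute the number $r=r_k$ of Lemma \ref{est}. If $r_k=0$, then $x_k=\xh$ and the method stops. Otherwise put $\alpha_k=tr_k$, and let $x_{k+1}$ be the radial projection of $z_{\alpha_k}$ onto the closed ball with centre $y_{\kappa r_k}$ and radius $5\kappa r_k$.

\begin{theorem}\label{small}
Let $X$ be $(p,S)$-convex, $2\le p\le\infty$, and let $0<M\le1$. Then
\[
E_n(X,M)\le\big(CS\,\Phi_p(M,n)\big)^n\qquad\forall n\ge1 .
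\]
\end{theorem}
\begin{proof}
If $M>1/1600$, the output $0$ is good enough for $C\ge1600$. Otherwise we use the method above. We may assume that it does not stop early. Put $e_k=\|x_k-\xh\|$.

The ball contains $\xh$, so $e_{k+1}\le10\kappa r_k$. Hence $r_{k+1}\le2e_{k+1}\le r_k/2$, and Lemma \ref{square} applies to $\alpha_0,\ldots,\alpha_{n-1}$. Moreover, $x_{k+1}$ is a point of the ball nearest to $z_{\alpha_k}$, so $e_{k+1}\le2\|z_{\alpha_k}-\xh\|$. Lemmas \ref{step} and \ref{est} now give
\[
e_{k+1}\le\big(4t\phi(\alpha_k)+12M/t\big)e_k .
\]
By $e_0\le1$, the inequality of arithmetic and geometric means, and Lemma \ref{square},
\[
e_n^{1/n}\le80Stn^{-1/p}+12M/t\le92S\,\Phi_p(M,n).\qedhere
\]
\end{proof}

\section{EQUATIONS WITH LARGE SOURCE ELEMENTS}

We start with a solver for strongly accretive equations. It combines a cubically regularized step, in the manner of \cite{NP}, with the classical damped Newton method.

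\begin{lemma}\label{solver}
Let $X$ be any Banach space, and let $H:X\to X$ be $\gamma$-accretive with $K$-Lipschitz derivative. Then $H$ has a unique zero $x^*$. Given $w\in X$, put $d=\|w-x^*\|$ and $D=Kd/\gamma$. Without knowing $d$, one can find
\begin{itemize}
\item[{\rm i)}] for any $\varepsilon>0$, a point $x$ with $\|H(x)\|\le\varepsilon$, in $C\big(D^2+\Lambda(\gamma^2/(K\varepsilon))\big)$ evaluations;
\item[{\rm ii)}] a point $x$ with $\|H(x)\|\le\frac\gamma2\|x-w\|$, in $C(D^2+1)$ evaluations.
\end{itemize}
\end{lemma}
\begin{proof}
Passing to $K\gamma^{-2}H(\gamma K^{-1}\,\cdot)$, we may assume $K=\gamma=1$. Then $D=d$ and $\|H'(x)^{-1}\|\le1$. For $s=\|H(x)\|>0$, consider the damped step
\[
x^+=x-\min\{1,1/s\}H'(x)^{-1}H(x).
\]
Taylor's formula gives $\|H(x^+)\|\le s-1/2$ if $s\ge1$, and $\|H(x^+)\|\le s^2/2$ if $s\le1$. Under repeated steps the residuals tend to zero. Since $\|x-y\|\le\|H(x)-H(y)\|$, the iterates converge to the unique zero.

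If $H(w)=0$, take $x=w$. Otherwise, by continuity, there is $\beta>0$ such that $h=-(H'(w)+\beta I)^{-1}H(w)$ has norm $\beta$. For $w_1=w+h$ we have $\|H(w_1)+\beta h\|\le\beta^2/2$. As $H+\beta I$ is $(1+\beta)$-accretive,
\[
(1+\beta)\|w_1-x^*\|\le\beta D+\beta^2/2 .
\]
Thus $\beta\le D+\|w_1-x^*\|\le2D+\beta/2$. So $\beta\le4D$ and $\|H(w_1)\|\le\frac32\beta^2\le24D^2$.

Now take damped steps from $w_1$, testing the required inequality at each iterate. After at most $48D^2$ steps the residual is at most $\min\{1,24D^2\}\le5D$. From then on it decreases quadratically, which proves i). Four further steps bring it below $D/3$. At that point $\|x-w\|\ge2D/3$, which proves ii).
\end{proof}

In the next lemma the outer iteration is the implicit iterative regularization method of \cite[Section 2]{ABH} with $N=1$. Uniform convexity makes its second differences small, so that linear extrapolation gives good starting points for Lemma \ref{solver}. In Euclidean spaces, second differences were used in this way in \cite{ZW}. The idea of amortizing the inner iterations appears in \cite{KG}.

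\begin{lemma}\label{resid}
Let $X$ be $(p,S)$-convex. Let $F:X\to X$ be accretive with $K$-Lipschitz derivative and with a zero $x^*$, $\|x^*\|\le r$. For every $Q\ge1$, a point $x$ with $\|F(x)\|\le Kr^2/Q$ can be found in $CS^2Q^{\theta_p/2}\Lambda(Q)$ evaluations.
\end{lemma}
\begin{proof}
By scaling, let $K=r=1$. Call $y$ \emph{$\mu$-good} if $\|F(y)+\mu y\|\le\mu$. Such a point satisfies $\mu\|y-x^*\|\le\|F(y)+\mu y-\mu x^*\|\le2\mu$. Hence $\|y\|\le3$ and $\|F(y)\|\le4\mu$. The zero of $F+I$ has norm at most $2$, so Lemma \ref{solver} finds a $1$-good point in $C$ evaluations.

Let $\mu\le1/2$, and let $y$ be $2\mu$-good. We shall find a $\mu$-good point in $CS^2m\Lambda(m)$ evaluations, where $m=\lceil\mu^{-\theta_p/2}\rceil$. The lemma then follows by halving $\mu$ until $\mu\le1/(4Q)$ and summing a geometric series.

Put $G=F+\mu I$, so that $\|G(y)\|\le5\mu$. Define the exact sequence
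\[
x_0=y,\qquad G(x_{k+1})+m\mu(x_{k+1}-x_k)=0\qquad(0\le k<3m),
\]
and let $u_k=x_{k+1}-x_k$. For $k\ge1$ we have $G(x_{k+1})-G(x_k)=m\mu(u_{k-1}-u_k)$. Since $G+m\mu I$ is $(m+1)\mu$-accretive and $G$ is accretive,
\begin{equation}\label{diff}
\|u_0\|\le\frac5{m+1},\qquad\|u_k\|\le\frac m{m+1}\|u_{k-1}\|,\qquad\|u_k\|\le\Big\|\frac{u_{k-1}+u_k}2\Big\| .
\end{equation}
In particular, $m\|u_{3m-1}\|\le5(1+1/m)^{-3m}\le5/8$.

The method computes $\tilde x_0=y$ and points $\tilde x_{k+1}$ with
\[
\|H_k(\tilde x_{k+1})\|\le\varepsilon:=\frac\mu{8m^2},\qquad H_k(x)=G(x)+m\mu(x-\tilde x_k).
\]
Then $(m+1)\mu\|\tilde x_{k+1}-x_{k+1}\|\le m\mu\|\tilde x_k-x_k\|+\varepsilon$. By induction, $\|\tilde x_k-x_k\|\le\varepsilon/\mu$. Likewise, the zero of $H_k$ lies within $\varepsilon/\mu$ of $x_{k+1}$. The last point is $\mu$-good, because
\[
\|G(\tilde x_{3m})\|\le m\mu\|u_{3m-1}\|+(2m+1)\varepsilon\le\mu .
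\]

To compute $\tilde x_{k+1}$, apply Lemma \ref{solver} i) with $\gamma=(m+1)\mu$. Start from $y$ if $k=0$, and from $2\tilde x_k-\tilde x_{k-1}$ if $k\ge1$. The distances $d_k$ from these points to the zeros satisfy $d_0\le5/m$ and $d_k\le\|u_k-u_{k-1}\|+4\varepsilon/\mu$. By \eqref{diff} and Lemma \ref{uc}, $\sum_kd_k^2\le CS^2m^{-1-2/p}$. Since $\mu\ge m^{-2-1/p}$,
\[
\sum_k(d_k/\gamma)^2\le CS^2m^{-3-2/p}\mu^{-2}\le CS^2m .
\]
Finally, $\gamma^2/\varepsilon\le32m^4$. So the total cost is at most $CS^2m\Lambda(m)$.
\end{proof}

In Hilbert space the factor $\Lambda(Q)$ is not needed. No novelty is claimed for this fact, cf.\ \cite{JY,LT,ZC}. We include a short proof, which uses the potential function of \cite{LK}.

\begin{lemma}\label{hilb}
If $X$ is a Hilbert space, then $CQ^{2/5}$ evaluations suffice in Lemma \ref{resid}.
\end{lemma}
\begin{proof}
Again let $K=r=1$. Put $x_0=0$, $T_0=0$, $\eta_k=(k+1)^{3/2}$, $T_{k+1}=T_k+\eta_k$, and
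\[
g_k=T_kF(x_k),\qquad z_k=\frac{T_k}{T_{k+1}}x_k,\qquad w_k=z_k-\frac{\eta_k}{T_{k+1}}g_k,\qquad H_k(x)=\eta_kF(x)+x-z_k .
\]
Let $d_k$ be the distance from $w_k$ to the zero of $H_k$. In $C(1+\eta_k^2d_k^2)$ evaluations, Lemma \ref{solver} ii) yields $x_{k+1}$ with $\|H_k(x_{k+1})\|\le\frac12\|x_{k+1}-w_k\|$. It follows that $d_k\le\frac32\|x_{k+1}-w_k\|$.

Put $a_k=T_{k+1}/\eta_k$ and $b=a_k(z_k-x_{k+1})$. Then
\[
T_k(x_{k+1}-x_k)=-\eta_k(x_{k+1}+b),\qquad T_{k+1}(x_{k+1}-x_k)=-\eta_k(x_k+b).
\]
So the monotonicity of $F$ gives $\langle g_{k+1},x_{k+1}+b\rangle\le\langle g_k,x_k+b\rangle$. Also $g_{k+1}-b=a_kH_k(x_{k+1})$ and $g_k-b=a_k(x_{k+1}-w_k)$. For $W_k=\frac12\|g_k\|^2+\langle g_k,x_k\rangle$ we obtain
\[
W_{k+1}-W_k\le\tfrac12\|g_{k+1}-b\|^2-\tfrac12\|g_k-b\|^2\le-\tfrac16a_k^2d_k^2 .
\]
Here $W_0=0$, and $\langle g_m,x_m-x^*\rangle\ge0$ implies $W_m\ge\frac12\|g_m\|^2-\|g_m\|\ge-\frac12$. Hence $\|g_m\|\le2$ and $\sum_ka_k^2d_k^2\le3$. Since $T_k\ge\frac25k^{5/2}$, we conclude that $\|F(x_m)\|\le5m^{-5/2}$ and $\sum_{k<m}\eta_k^2d_k^2\le19m$. Take $m=\lceil(5Q)^{2/5}\rceil$.
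\end{proof}

We also need the known bound for the Lavrentiev regularization error, cf.\ \cite{Tau,WLL}.

\begin{lemma}\label{bias}
Let $A\in\cA(X,M)$ with any $M>0$, and let $\alpha>0$. The zero $x_\alpha$ of $A+\alpha I$ satisfies $\|x_\alpha-\xh\|\le2(1+M)\alpha$.
\end{lemma}
\begin{proof}
Let $L=A'(\xh)$ and $z=\xh+\alpha(L+\alpha I)^{-1}Lv$. Then $\|z-\xh\|\le2\alpha$, and $L(z-\xh)+\alpha z=0$ by C2. Therefore $\alpha\|z-x_\alpha\|\le\|A(z)+\alpha z\|\le2M\alpha^2$.
\end{proof}

\begin{theorem}\label{large}
Let $X$ be $(p,S)$-convex, $2\le p\le\infty$, and let $M\ge1$. Then
\[
E_n(X,M)\le2\cdot2^{-n/n_0}\qquad\forall n\ge1,\qquad\text{where } n_0=CS^2M^{\theta_p}\Lambda(M).
\]
In a Hilbert space one may take $n_0=CM^{4/5}$.
\end{theorem}
\begin{proof}
Suppose we know $x$ and $r$ with $\|x-\xh\|\le r$. Put $\alpha=r/(16M)$, so that $\|x_\alpha-\xh\|\le r/4$ by Lemma \ref{bias}. The operator $F(h)=A(x+h)+\alpha(x+h)$ has a zero of norm at most $2r$. Apply Lemma \ref{resid} or Lemma \ref{hilb} with $Q=256M^2$. In at most $n_0$ evaluations we find $h$ with
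\[
\|F(h)\|\le M(2r)^2/Q=\alpha r/4 .
\]
Then $\|x+h-x_\alpha\|\le r/4$, so $\|x+h-\xh\|\le r/2$. Start from $x=0$, $r=1$, and repeat this step $\lfloor n/n_0\rfloor$ times.
\end{proof}

The same method tolerates noise in the right-hand side.

\begin{corollary}\label{noise}
In the setting of Theorem \ref{large}, suppose that only $A+f$ can be evaluated, where $f\in X$ is unknown and $\|f\|\le\delta\le1/2$ with $\delta$ known. Then the error $8\sqrt{M\delta}$ is attained in $Cn_0\ln(1/\delta)$ evaluations.
\end{corollary}
\begin{proof}
As long as $r\ge8\sqrt{M\delta}$, the noise moves $x_\alpha$ by at most $\delta/\alpha\le r/4$. So the step above, applied to $A+f$, replaces $r$ by $3r/4$.
\end{proof}

\section{LOWER BOUNDS FOR PARALLEL METHODS}

In this section $1<p\le\infty$ and $n\ge1$. We realize $X_p$ on the countable index set $\{0\}\cup(\{1,\ldots,n+1\}\times\mathbb N)$. Each block $\{j\}\times\mathbb N$ will contain one hidden coordinate $(j,i_j)$, with unit vector $\be_j$. The unit vector of the index $0$ is $\be_0$. For $x\in X_p$ we write
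\[
s=x(0),\qquad t_j=x(j,i_j),\qquad t_0=1 .
\]

Fix $q\in(0,1)$ and put $\epsilon=(1-q)/2$. Choose $\psi\in C^\infty(\mathbb R)$ with
\[
\psi=0\text{ on }(-\infty,\epsilon/8],\qquad\psi=1\text{ on }[1,\infty),\qquad0\le\psi'\le1+\epsilon,\qquad|\psi''|\le C/\epsilon .
\]
To obtain it, mollify at radius $\epsilon/8$ the piecewise linear function that rises from $0$ to $1$ on $[\epsilon/4,1-\epsilon/4]$. Fix also $\omega\in C^\infty(\mathbb R)$ with $0\le\omega'\le1$, $\omega(u)=u$ for $|u|\le1$, and $\omega'(u)=0$ for $|u|\ge2$. Then $|\omega|\le2$.

Let $\mathcal D$ be the diagonal operator which multiplies the coordinate $0$ by $\lambda_0$ and the whole $j$-th block by $\lambda q^j$. For $0\le k\le n+1$ define
\begin{equation}\label{chain}
A^{[k]}(x)=\mathcal D(x-\widehat s\,\be_0)-\sum_{j=1}^kf_j(s,t_{j-1})\,\be_j,\qquad f_j(s,t)=q^{2j}g_j(s)\,\psi(t/q^{j-1}).
\end{equation}
We use two choices of the parameters.

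\medskip\noindent
{\bf Family I} $(1<p\le\infty)$. Take $\lambda=(n+1)^{1/p}$, $\lambda_0=1$, $\widehat s=0$ and $g_j\equiv\lambda$.

\medskip\noindent
{\bf Family II} $(1<p<\infty)$. Take $\tau=\epsilon^{1-1/(2p)}/q$, $\zeta=4q\tau$, and
\[
\lambda=\frac{2\zeta}{\epsilon},\qquad\lambda_0=\frac{q\,\zeta^{1-p}}{1-q},\qquad\widehat s=-\lambda_0,\qquad g_j(s)=\lambda+\tau\,\omega\Big(\frac{s-\widehat s}{\tau q^j}\Big).
\]

In Family I every link uses its own part of the source element, and the nonlinearity grows like $n^{1/p}$. In Family II the single vector $\be_0$ serves all links, and nothing grows with $n$.

\begin{lemma}\label{family}
In both families, $A=A^{[k]}$ is accretive and infinitely differentiable. It vanishes at $\xh=\widehat s\,\be_0+\sum_{j=1}^kq^j\be_j$, and $-\xh=A'(\xh)v$ for some $v$ with $\|v\|\le1$. Moreover, $A'$ is $K$-Lipschitz and $\|\xh\|\le R$, where $C_0\ge1$ is an absolute constant and
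\[
\begin{array}{lll}
\text{\rm Family I:}&K=C_0(n+1)^{1/p}q^2/\epsilon,&R=q/(1-q)\ \text{ if }p<\infty,\quad R=q\ \text{ if }p=\infty;\\[3pt]
\text{\rm Family II:}&K=C_0\,q\,\epsilon^{-1/\theta_p},&R=\big(1+(4\epsilon)^{1-p}\big)\,q/(1-q).
\end{array}
\]
\end{lemma}
\begin{proof}
1. \emph{Zero and source element.} Since $g_j(\widehat s)=\lambda$ and $\psi(1)=1$, we have $A(\xh)=0$. In Family I, $\psi'(1)=0$ gives $A'(\xh)=\mathcal D$, and we take $v=-\lambda^{-1}\sum_{j=1}^k\be_j$. In Family II, $\partial_sf_j(\widehat s,q^{j-1})=q^j$. Therefore
\[
A'(\xh)\be_0=\lambda_0\be_0-\sum_{j=1}^kq^j\be_j=-\xh,
\]
and we take $v=\be_0$. The bounds on $\|\xh\|$ are immediate, using $\zeta\ge4\epsilon$ in Family II.

2. \emph{Accretiveness.} We have $q(1+\epsilon)\le1-\epsilon$. In Family I this gives $|\partial_tf_j|\le\lambda q^j$. In Family II it gives
\[
|\partial_tf_j|\le q^{j+1}(1+\epsilon)(\lambda+2\tau)\le q^j(\lambda-\lambda\epsilon+3q\tau)\le(\lambda-\zeta)q^j,\qquad|\partial_sf_j|\le q^j .
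\]
For $h\in X_p$ write $h_s=h(0)$, $h_j=h(j,i_j)$ for $1\le j\le k$, and $h_0=0$.

Let $p<\infty$ and $h^*=|h|^{p-1}\operatorname{sgn}h$, which is a positive multiple of $J(h)$. Since $q^j$ decreases, Young's inequality yields
\[
\sum_{j=1}^kq^j|h_{j-1}||h_j|^{p-1}\le\sum_{j=1}^kq^j|h_j|^p .
\]
So $\langle A'(x)h,h^*\rangle\ge0$ in Family I. In Family II we get
\[
\langle A'(x)h,h^*\rangle\ge\lambda_0|h_s|^p+\sum_{j=1}^kq^j\big(\zeta|h_j|^p-|h_s||h_j|^{p-1}\big)\ge0,
\]
because $|h_s||h_j|^{p-1}\le\zeta|h_j|^p+\zeta^{1-p}|h_s|^p$ and $\lambda_0\ge\zeta^{1-p}\sum_{j\ge1}q^j$.

If $p=\infty$, let $h^*$ be the signed coordinate functional at an index where $|h|$ is maximal. In Family I the rows of $A'(x)$ are diagonally dominant, so again $\langle A'(x)h,h^*\rangle\ge0$.

In all cases $h^*$ does not depend on $x$. Integration along a segment shows that $A$ is accretive.

3. \emph{Lipschitz constant.} Different links depend on different coordinates $t_{j-1}$ and act on different coordinates $\be_j$. Hence
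\[
\|A''(x)\|\le\max_j|\partial_t^2f_j|+2\max_j|\partial_s\partial_tf_j|+\big\|(\partial_s^2f_j)_j\big\|_{p}.
\]
In Family I only the first term is present, and it is at most $C\lambda q^2/\epsilon$. In Family II,
\[
|\partial_t^2f_j|\le Cq^2(\lambda+2\tau)/\epsilon\le Cq^2\tau/\epsilon^2,\qquad|\partial_s\partial_tf_j|\le2q,\qquad|\partial_s^2f_j|\le C/\tau .
\]
Furthermore, $\partial_s^2f_j$ vanishes unless $q^j\le|s-\widehat s|/\tau\le2q^j$. For a given $s$, this holds for at most $1+\ln2/\ln(1/q)\le1/\epsilon$ indices $j$. Thus
\[
\|A''(x)\|\le C\big(q^2\tau\epsilon^{-2}+q+\epsilon^{-1/p}\tau^{-1}\big)\le Cq\,\epsilon^{-1-1/(2p)} .\qedhere
\]
\end{proof}

\begin{lemma}\label{hide}
Fix a family, and suppose that $K\le M$ in Lemma \ref{family}. For every parallel method with $n$ rounds there is an operator in $\cA(X_p,M)$ on which, with probability at least $1/2$, the error is at least $q^{n+1}/(2R)$.
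\end{lemma}
\begin{proof}
The operators $R^{-2}A^{[k]}(R\,\cdot)$ belong to $\cA(X_p,M)$, and $R$ depends neither on $k$ nor on the hidden indices. So we may regard the method as acting on the $A^{[k]}$, and must then obtain the error $q^{n+1}/2$.

Count the output as round $n+1$. Let $P(l,k)$ be the random finite set of points of round $l$ when the method is run on $A^{[k]}$. Put $\sigma=\epsilon q^{n+1}/8$.

We choose the indices one after another. Suppose that $i_1,\ldots,i_{k-1}$ are fixed, so that $A^{[k-1]}$ is defined. Every $x\in X_p$ satisfies $x(k,i)\to0$ as $i\to\infty$. Hence we can fix $i_k$ so that the event
\[
\Omega_k=\big\{|x(k,i_k)|<\sigma\ \text{ for all }x\in P(1,k-1)\cup\dots\cup P(k,k-1)\big\}
\]
has probability at least $1-1/(2n+2)$. The intersection of $\Omega_1,\ldots,\Omega_{n+1}$ has probability at least $1/2$.

We claim that, on this intersection, $P(l,k)$ is the same for all $k\ge l-1$. This is clear for $l=1$. Suppose that it holds for the rounds $1,\ldots,l$, where $l\le n$, and let $l\le k\le n$. By $\Omega_k$, all points of these rounds lie in the open set $\{|t_k|<\sigma\}$. On this set $A^{[k+1]}=A^{[k]}$, by \eqref{chain}. So $A^{[l]},\ldots,A^{[n+1]}$ give identical answers in the first $l$ rounds, and the claim follows for $l+1$.

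Thus the output on $A^{[n+1]}$ equals the output on $A^{[n]}$. By $\Omega_{n+1}$ it satisfies $|t_{n+1}|<\sigma$, whereas the same coordinate of $\xh$ is $q^{n+1}$.
\end{proof}

\begin{theorem}\label{lower}
Let $1<p\le\infty$, $M>0$ and $n\ge1$. For every parallel method with $n$ rounds there is $A\in\cA(X_p,M)$ on which, with probability at least $1/2$, the error is at least
\begin{itemize}
\item[{\rm i)}] $\big(c\,\Phi_p(M,n)\big)^n$, if $M\le1$;
\item[{\rm ii)}] $\frac12M^{-p}\exp(-CnM^{-\theta_p})$, if $M\ge1$ and $p<\infty$;
\item[{\rm iii)}] $\frac12\exp(-Cn/M)$, if $M\ge1$ and $p=\infty$.
\end{itemize}
\end{theorem}
\begin{proof}
i) Let $c_1=1/(8C_0)$. Both choices of $q$ below satisfy $q\le1/2$, so $\epsilon\ge1/4$ and $R\le4q$. In Family I take $q=c_1M^{1/2}n^{-1/(2p)}$, and in Family II take $q=c_1M$. In either case $K\le M$, and Lemma \ref{hide} gives the error $q^n/8\ge(q/8)^n$. The larger of the two values of $q$ is at least $c_1\Phi_p(M,n)/2$. For $p=\infty$ the larger one is that of Family I, so Family II is not needed.

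ii), iii) Suppose first that $M\ge8C_0$. Take $\epsilon=(C_0/M)^{\theta_p}$. Since $2/3\le\theta_p\le1$, we have $1/M\le\epsilon\le1/4$, and therefore $q=1-2\epsilon\ge e^{-4\epsilon}$. For $p<\infty$ use Family II, where $K\le M$ and $R\le q\epsilon^{-p}\le qM^p$. For $p=\infty$ use Family I, where $K\le M$ and $R=q$. Lemma \ref{hide} gives both bounds.

If $1\le M<8C_0$, then $\cA(X_p,1)\subset\cA(X_p,M)$, and i) gives the error $c^n$. This is enough after enlarging $C$.
\end{proof}

Theorems \ref{small}, \ref{large} and \ref{lower} prove \eqref{main} and the table in Section 1. They also give the following limits on improvements of \cite[Section 3]{ABH}.

\begin{corollary}
Let $1<p\le\infty$, and consider deterministic parallel methods on $\cA(X_p,M)$.
\begin{itemize}
\item[{\rm i)}] Suppose that $M\le1$ and that the error after $n$ rounds is $O(\alpha_n)$, uniformly on the class. Then $\liminf_n\alpha_n^{1/n}\ge cM$. In $c_0$, $\liminf_n\alpha_n^{1/n}\ge c\sqrt M$.
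\item[{\rm ii)}] Suppose that $M\ge1$ and that the error is $O(\sqrt\delta)$, uniformly on the class, for data with noise level $\delta$. Then, for all sufficiently small $\delta$, the worst-case number of rounds is at least $cM^{\theta_p}\ln(1/\delta)$.
\end{itemize}
\end{corollary}
\begin{proof}
Apply Theorem \ref{lower}. In ii), note that exact data are admissible at every noise level.
\end{proof}

\section{CONCLUSION}

Under a source condition, the worst-case speed of Newton-type regularization is governed by $M=K\nu$ and by the convexity of the space. For small $M$, the factor of order $\sqrt M$ obtained in \cite{ABH} cannot be improved in $c_0$, nor during the first $e^p$ steps in $\ell^p$. In a fixed $(p,S)$-convex space with $p<\infty$, the average factor can be lowered to $O(SM)$ once $n\ge M^{-p}$, and this order is optimal in $\ell^p$. For large $M$, linear convergence is still possible. In $\ell^p$, $p\ge2$, it costs about $M^{2p/(2p+1)}$ evaluations per digit, and additional processors do not reduce this exponent.

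Three gaps remain. For $p>2$ the bounds for large $M$ differ by the factor $\Lambda(M)$. Because of the factor $M^{-p}$ in Theorem \ref{lower} ii), they match only for errors below about $M^{-2p}$ when $p<\infty$. Finally, in $\ell^p$ with $1<p<2$ we obtain $q_*\asymp M$ for $M\le1$, with constants depending on $p$, but for large $M$ we only locate the exponent between $2p/(2p+1)$ and $4/5$.

\begin{thebibliography}{99}\small
\bibitem{ABH} P.K. Anh, N. Buong and D.V. Hieu, Parallel methods for regularizing systems of equations involving accretive operators, \emph{Appl. Anal.} 93 (2014), 2136--2157; arXiv:1510.08016.
\bibitem{AC} P.K. Anh and C.V. Chung, Parallel regularized Newton method for nonlinear ill-posed equations, \emph{Numer. Algorithms} 58 (2011), 379--398.
\bibitem{BCL} K. Ball, E.A. Carlen and E.H. Lieb, Sharp uniform convexity and smoothness inequalities for trace norms, \emph{Invent. Math.} 115 (1994), 463--482.
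\bibitem{BNS} B. Blaschke, A. Neubauer and O. Scherzer, On convergence rates for the iteratively regularized Gauss--Newton method, \emph{IMA J. Numer. Anal.} 17 (1997), 421--436.
\bibitem{BR} R.E. Bruck and S. Reich, Nonexpansive projections and resolvents of accretive operators in Banach spaces, \emph{Houston J. Math.} 3 (1977), 459--470.
\bibitem{Chen} L. Chen, X. Zhang, C. Liu, J. Li, L. Luo and J. Zhang, Solving convex-concave problems with $\tilde{\mathcal O}(\epsilon^{-4/(3p+1)})$ $p$th-order oracle complexity, arXiv:2604.19462 (2026).
\bibitem{JR} U. Jang and E.K. Ryu, Higher-order derivatives do not accelerate the computation of fixed points, arXiv:2607.05947 (2026).
\bibitem{JY} R. Jiang and T. Yoon, Anchored extra-proximal methods: optimal higher-order methods for monotone inclusion problems, arXiv:2609.30212 (2026).
\bibitem{Kato} T. Kato, Nonlinear semigroups and evolution equations, \emph{J. Math. Soc. Japan} 19 (1967), 508--520.
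\bibitem{KG} D. Kovalev and A. Gasnikov, The first optimal acceleration of high-order methods in smooth convex optimization, \emph{Adv. Neural Inf. Process. Syst.} 35 (2022).
\bibitem{LK} S. Lee and D. Kim, Fast extra gradient methods for smooth structured nonconvex-nonconcave minimax problems, \emph{Adv. Neural Inf. Process. Syst.} 34 (2021).
\bibitem{NY} A.S. Nemirovsky and D.B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.
\bibitem{NP} Yu. Nesterov and B.T. Polyak, Cubic regularization of Newton method and its global performance, \emph{Math. Program.} 108 (2006), 177--205.
\bibitem{Tau} U. Tautenhahn, On the method of Lavrentiev regularization for nonlinear ill-posed problems, \emph{Inverse Problems} 18 (2002), 191--207.
\bibitem{LT} A. Tyurin, Q.V. Pham, V. Khrulkov and I. Oseledets, LongTails: automated research in optimization, arXiv:2611.13872 (2026).
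\bibitem{WLL} J. Wang, J. Li and Z. Liu, Regularization methods for nonlinear ill-posed problems with accretive operators, \emph{Acta Math. Sci. Ser. B} 28 (2008), 141--150.
\bibitem{ZW} H. Zhang, W. Wu, C. Zhang, C. Fang, H. Li and Z. Lin, Matching higher-order oracle complexity for smooth monotone variational inequalities, arXiv:2609.13462 (2026).
\bibitem{ZC} X. Zhang, L. Chen, L. Pan, C. Liu, J. Yang and J. Zhang, Optimal high-order methods for solving monotone variational inequalities, arXiv:2609.23557 (2026).
\end{thebibliography}

\end{document}
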